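\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[margin=0.75in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{proposition*}{Proposition}
\newtheorem*{definition*}{Definition}
\def\Pb{\mathbf{P}}
\def\Ex{\mathbf{E}}
\def\d{{\rm d}}
\def\F{{\mathcal F}}
\def\En{{\mathcal E}}
\def\Rk{{\mathcal R}}
\def\R{{\bf R}}
\def\tO{\widetilde O}
\def\eps{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\grad}{grad}

\begin{document}
\title{{\bf Third Order Asymptotic Efficiency\\ for a Periodic Poisson Process}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Poisson process whose intensity has a known period is observed over $n$ periods, and its mean function is estimated under the mean integrated squared error. On a periodic Sobolev ball of known integer order $m\geq2$, the second order term of the minimax risk has order $n^{-1-q}$, where $q=1/(2m-1)$. We prove that the next term has order $n^{-1-q-q^2}$ and determine its constant. If the radius of the ball and the mean number of events per period vary in small neighbourhoods, the constant is explicit, and it is attained by an estimator which uses neither of them. If the radius is known exactly and only the mean number of events varies, the constant is multiplied by a factor $\kappa_m\in(1,\pi^{2q}]$ defined by a Gaussian variational problem. No affine estimator attains this larger gain.
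\end{abstract}

\textbf{MSC2020 numbers:} 62G05, 62G20, 62M05

\textbf{Keywords:} Poisson process, third order estimation, asymptotic efficiency, adaptation.

\section{Introduction}

This paper deals with non-parametric estimation of the mean function $\Lambda$ of a Poisson process with periodic intensity. The mean integrated squared error (MISE) of the empirical mean function has the best possible leading term (Kutoyants \cite{K}), but many other estimators share this property. To separate such estimators, Golubev and Levit \cite{GL}, working with distribution functions, minimized the second term of the maximal risk over a Sobolev ball. The solution is a linear filter of the type found by Pinsker \cite{P}; adaptive versions are studied in \cite{GL2}. Second order results were later obtained for partial linear models \cite{GH}, ergodic diffusions \cite{DK}, and the shift and the period of a signal \cite{DGT,C}. The periodic Poisson process was treated by Gasparyan \cite{G} and by Gasparyan and Kutoyants \cite{GK}. For smoothness $m$ and $n$ observed periods, the second order term in \cite{G} is $-\Pi n^{-1-q}$ with $q=1/(2m-1)$.

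Second order efficient estimators are again not unique, and the present work settles the choice among them at the next order. The third term is smaller than the second only by the factor $n^{-q^2}$, which is $n^{-1/9}$ for $m=2$ and $n^{-1/25}$ for $m=3$. We find its exact constant for an unknown and for a known radius of the ball, and the two constants differ. So two familiar features of Pinsker's theory, optimality of linear estimators and free adaptation to the radius, both fail at this order. We are not aware of an earlier third order minimax result for a mean function or a distribution function.

The new term comes from periodicity. The level $\int\Lambda(t)\d t$ is the integral of the intensity against a linear weight. On the circle this weight jumps at the origin, so smoothing reduces the risk of estimating the level. The estimator of \cite{G} leaves the level unchanged. To limit the gain from smoothing it, a least favourable intensity has to spend a fraction $n^{-q^2}$ of its Sobolev norm near the origin, at frequencies above those of Pinsker's filter.

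Gains from smoothing a distribution function at one point go back to Reiss \cite{R} and Falk \cite{F}; for particular smoothers on the circle see \cite{KMO}. Our proofs also use the link between Bayes risk and Fisher information \cite{Br,L,Bi}, the integration by parts behind the van Trees inequality \cite{GiL}, Stein's method of risk calculation for Poisson processes (cf. \cite{PR}), limited translation \cite{EM}, and the improvement of a linear estimator through a bounded normal mean \cite{SS}.

\section{Auxiliary Results}

Let $\{X_t,\,0\leq t\leq n\tau\}$ be a Poisson process with $\tau$-periodic intensity $\lambda\geq0$ and mean function $\Lambda(t)=\int_0^t\lambda(x)\d x$. The period $\tau$ is known. Write $\|\cdot\|$ for the norm of ${\rm L}_2[0,\tau]$. The empirical mean function
$$\hat\Lambda_n(t)=\frac1n\sum_{j=0}^{n-1}(X_{j\tau+t}-X_{j\tau}),\qquad t\in[0,\tau],$$
has MISE $n^{-1}\int_0^\tau\Lambda$. The excess risk of an estimator $\bar\Lambda_n$ is therefore
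$$\Delta_n(\bar\Lambda_n,\Lambda)=\Ex_\Lambda\|\bar\Lambda_n-\Lambda\|^2-\frac1n\int_0^\tau\Lambda(t)\d t .$$

The measure $n\,\d\hat\Lambda_n$ is a Poisson process on $[0,\tau]$ with intensity $n\lambda$. For a square integrable function $F$ of this process, let $\nabla_xF$ be the increment of $F$ caused by adding a point at $x$. Put $W(f)=\int f\,\d(\hat\Lambda_n-\Lambda)$. The Mecke formula and the Poincar\'e inequality \cite[Theorems 4.1 and 18.7]{LP} give, for bounded $f$,
\begin{equation}\label{mecke}
\Ex_\Lambda[F\,W(f)]=\Ex_\Lambda\int_0^\tau\nabla_xF\,f(x)\lambda(x)\d x,\qquad
\Var_\Lambda F\leq n\,\Ex_\Lambda\int_0^\tau(\nabla_xF)^2\lambda(x)\d x .
\end{equation}

Fix an integer $m\geq2$ and set
$$p=2m-2,\qquad q=\frac1{2m-1},\qquad a=\frac{m}{\pi(m-1)(2m-1)}.$$
For $R,S>0$, let $\F_m^{per}(R,S)$ consist of the mean functions whose intensity belongs to the periodic Sobolev space of order $m-1$ and for which
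$$\En(\lambda):=\int_0^\tau[\lambda^{(m-1)}(t)]^2\d t\leq R,\qquad \Lambda(\tau)=S .$$
The second order constant of \cite{G} is $\Pi(R,S)=(2m-1)R\,(aS/R)^{1+q}$.

\begin{definition*}
The third order risk of an estimator $\bar\Lambda_n$ is
$$\Rk_n(\bar\Lambda_n;R,S)=n^{1+q+q^2}\Big(\sup_{\Lambda\in\F_m^{per}(R,S)}\Delta_n(\bar\Lambda_n,\Lambda)+\Pi(R,S)\,n^{-1-q}\Big).$$
\end{definition*}

We depart from \cite{G} in two respects. First, a lower bound has to let $S$ vary. Indeed, for one fixed $S$ the estimator $S\hat\Lambda_n(t)/\hat\Lambda_n(\tau)$ (with $0/0=0$) has excess risk $-(nS)^{-1}\int_0^\tau\Lambda^2+O(n^{-2})$, a gain of the first order. Second, the class is not the cosine ellipsoid used in \cite{G}: it contains $\Lambda(t)=St/\tau$, whose odd cosine coefficients decay only like $l^{-2}$. We use the full trigonometric basis and do not rely on the results of \cite{G,GK}. Our results confirm the value of $\Pi$ when $S$ varies in a neighbourhood.

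\section{Main Result}

Introduce the constants
$$J=\frac1{p^2\sin(\pi/p)},\qquad
\Gamma(R,S)=(2m-1)\,J^{1-q}\,\tau^{-q}\,S\Big(\frac{aS}{R}\Big)^{q+q^2}.$$
One more constant is needed for a known radius. To a grid ${\bf u}=(0<u_0<\dots<u_k)$ attach a vector $\nu\in\R^k$ and an ellipsoid,
$$\nu_i=\Big(\frac1{\pi u_{i-1}}-\frac1{\pi u_i}\Big)^{1/2},\qquad
E_{\bf u}=\Big\{\mu\in\R^k:\ \sum_{i=1}^k u_{i-1}^p\mu_i^2\leq1\Big\}.$$
Let $\mu$ have a law $\varpi$ on $E_{\bf u}$, and let $\xi$ be an independent standard normal vector. Then $I_{\bf u}(\varpi)=\Ex\big(\Ex[\langle\nu,\xi\rangle\mid\mu+\xi]\big)^2$ is the Fisher information of $\mu+\xi$ in the direction $\nu$. Put
$$j_m=\sup_{\bf u}\inf_{\varpi}I_{\bf u}(\varpi),\qquad \kappa_m=\Big(\frac{j_m}{pJ}\Big)^{1-q}.$$
An estimator is called affine if it has the form $c_n(t)+\int_0^\tau H_n(t,x)\d\hat\Lambda_n(x)$ with non-random square integrable $c_n$ and $H_n$.

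\begin{proposition*}
Let $m\geq2$ and $0<\eps_0<\min(R,S)$. Every sequence of estimators $\bar\Lambda_n$ satisfies
\begin{align}
\varliminf_{n\to\infty}\ \sup_{|R'-R|\leq\eps_0,\ |S'-S|\leq\eps_0}\Rk_n(\bar\Lambda_n;R',S')&\geq-\Gamma(R,S),\label{low1}\\
\varliminf_{n\to\infty}\ \sup_{|S'-S|\leq\eps_0}\Rk_n(\bar\Lambda_n;R,S')&\geq-\kappa_m\Gamma(R,S).\label{low2}
\end{align}
The right-hand side of \eqref{low2} can be replaced by $-\Gamma(R,S)$ for affine estimators, and by $0$ for estimators with $\int_0^\tau\bar\Lambda_n=\int_0^\tau\hat\Lambda_n$.
\end{proposition*}

We now construct an estimator which attains \eqref{low1}. Passing to $\Lambda(\tau t)$ replaces $R$ by $\tau^{2m-1}R$ and divides the MISE by $\tau$. This agrees with the formulas for $\Pi$ and $\Gamma$, so from now on $\tau=1$. For $l\geq1$ let
$$\omega_{\pm l}=2\pi l,\quad \phi_l(t)=\sqrt2\sin\omega_lt,\quad\phi_{-l}(t)=\sqrt2\cos\omega_lt,\quad v_l=\sqrt2/\omega_l,\quad v_{-l}=0 .$$
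Sums over $l$ always exclude $l=0$. Let $\Phi_l$ be the primitive of $\phi_l$ with zero integral, $\hat\theta_l=\int\phi_l\,\d\hat\Lambda_n$ and $\hat S=\hat\Lambda_n(1)$. In ${\rm L}_2[0,1]$,
$$\hat\Lambda_n(t)=\int_0^1\hat\Lambda_n+\hat S\Big(t-\frac12\Big)+\sum_l\hat\theta_l\Phi_l(t),\qquad v(x):=\frac12-x=\sum_lv_l\phi_l(x).$$
We use the sequences
$$N=n^q,\quad \gamma=n^{-1-q},\quad\delta=n^{-q^2},\quad L=\log n,\quad M=\lceil LN\rceil,\quad\eta=N^{-2/5},\quad T=L\sqrt{\gamma\delta},$$
and the functions
$$\alpha(\rho,s)=\Big(\frac{as}{n\rho}\Big)^{mq},\qquad h(\rho,s)=\Big(\frac{\alpha(\rho,s)^2}{J}\Big)^q,\qquad\beta(u)=\frac{u^p}{1+u^p}.$$
Let $\langle y,y'\rangle_*=\sum_{|l|\leq M}\omega_l^py_ly'_l$, with seminorm $|\cdot|_*$, and let $e_l=v_l{\bf 1}\{|l|\leq M\}$. Define
$$y=\hat\theta-\frac{\langle\hat\theta,e\rangle_*}{|e|_*^2}\,e,\qquad
\hat R=|y|_*^2-\frac{\hat S}n\sum_{|l|\leq M}\omega_l^p,\qquad \hat z=(\hat R,\hat S).$$
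For $z=(\rho,s)\in[1/L,L]^2$ put
\begin{align}
D_z^1&=-\sum_lb_l\,y_l\,\Phi_l, & b_l&=\min\{1,\alpha(z)\omega_l^m\}\,{\bf 1}\{|l|>L\},\nonumber\\
D_z^0&=-T\tanh(Z/T), & Z&=\sum_{M<l\leq n}\beta(h(z)\omega_l)\,v_l\hat\theta_l .\label{level}
\end{align}
Any other $z\in\R^2$ is replaced in these formulas by the nearest point of the square. The function $D_z^1$ is a correction of Pinsker type, and the constant $D_z^0$ corrects the level. Fix a smooth probability density $K_0$ supported in the unit disc, let $K(z)=\eta^{-2}K_0(z/\eta)$, and set
\begin{equation}\label{est}
\Lambda_n^*=\hat\Lambda_n+\int_{\R^2}D_z\,K(z-\hat z)\,\d z,\qquad D_z=D_z^0+D_z^1 .
\end{equation}
This estimator depends on $m$, but not on $R$ or $S$.

\begin{theorem}\label{T1}
Let $m\geq2$. For every compact set ${\mathcal K}\subset(0,\infty)^2$,
$$\varlimsup_{n\to\infty}\ \sup_{(R,S)\in{\mathcal K}}\big[\Rk_n(\Lambda_n^*;R,S)+\Gamma(R,S)\big]\leq0 .$$
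Hence $\Lambda_n^*$ attains \eqref{low1}, as $\eps_0\to0$, at every point $(R,S)$.
\end{theorem}

\begin{theorem}\label{T2}
Let $m\geq2$. Then $1<\kappa_m\leq\pi^{2q}$. For each $R>0$ there are estimators $\Lambda_n^R$, not depending on $S$, such that for every compact set ${\mathcal K}\subset(0,\infty)$,
$$\varlimsup_{n\to\infty}\ \sup_{S\in{\mathcal K}}\big[\Rk_n(\Lambda_n^R;R,S)+\kappa_m\Gamma(R,S)\big]\leq0 .$$
Hence \eqref{low2} is sharp as $\eps_0\to0$.
\end{theorem}

By the Proposition, the constant $\kappa_m\Gamma$ is attained by no affine estimator, and by no estimator uniformly over an open set of pairs $(R,S)$. The new term is not small. For $R=S=\tau=1$ and $n=10^6$, the ratio $\Gamma n^{-q^2}/\Pi$ of the third term of the expansion to the second is about $0.34$ for $m=2$ and $0.79$ for $m=3$.

\section{The Proof}

We write $\tO(x_n)$ for a quantity bounded in absolute value by $CL^Cx_n$. All statements are for large $n$. Constants and remainders are uniform over $(R,S)$ in a compact set, over $\Lambda\in\F_m^{per}(R,S)$, and over $z$ and $x$. We have
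$$n=N^{p+1},\qquad\gamma=N^{-2m}=(nN)^{-1},\qquad\delta=N^{-q},\qquad q\leq1/3 .$$
In particular, $\tO(\gamma\eta)$, $\tO(\gamma n^{-1/4})$ and $\tO(n^{-3/2})$ are all $o(\gamma\delta)$.

Let $\sigma^2=S/n$, $\alpha_0=\alpha(R,S)$ and $h_0=h(R,S)$. Then $\alpha_0^2\asymp\gamma$, $h_0\asymp\delta/N$, $\sigma^2h_0^{-p}\asymp\delta$, and
\begin{equation}\label{id}
\gamma\Pi=(2m-1)R\alpha_0^2=(2m-1)a\sigma^2\alpha_0^{1/m},\qquad
\gamma\,\partial_R\Pi=-\alpha_0^2,\qquad\gamma\delta\,\Gamma=(p+1)J\sigma^2h_0 .
\end{equation}
For $j>0$, differentiation gives
\begin{equation}\label{min}
\min_{h>0}\sigma^2(\alpha_0^2h^{-p}+jh)=\Big(\frac j{pJ}\Big)^{1-q}\gamma\delta\,\Gamma,\qquad\text{attained at }h=(p\alpha_0^2/j)^q .
\end{equation}

The sum $\sum_{l\geq1}f(\omega_l)$ differs from $(2\pi)^{-1}\int_0^\infty f$ by at most the total variation of $f$. For $b_l^\circ=\min\{1,(\omega_l/\Omega)^m\}$ this gives, up to factors $1+O(1/\Omega)$,
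\begin{equation}\label{sum1}
\sum_l\frac{b_l^\circ}{\omega_l^2}\simeq\frac{(2m-1)a}\Omega,\qquad
\sum_l\frac{2b_l^\circ-(b_l^\circ)^2}{\omega_l^2}\simeq\frac{2ma}\Omega,\qquad
\sum_l\omega_l^p\Big(\frac1{b_l^\circ}-1\Big)\simeq a\,\Omega^{p+1}.
\end{equation}
We shall often use $b_l^\circ\leq\min\{1,(\omega_l/\Omega)^2\}$. Euler's beta integral yields
\begin{equation}\label{beta}
\frac1\pi\int_0^\infty\frac{u^{p-2}\,\d u}{(1+u^p)^2}=J,\qquad\frac1\pi\int_0^\infty\frac{u^{2p-2}\,\d u}{(1+u^p)^2}=(p-1)J .
\end{equation}
Hence, for $\beta_l=\beta(h\omega_l)$ and up to factors $1+O(h)$,
\begin{equation}\label{sum2}
\begin{aligned}
&\sum_l\beta_lv_l^2\simeq pJh,&&\sum_l\beta_l^2v_l^2\simeq(p-1)Jh,\\
&\sum_l\omega_l^{-p}\beta_l^2v_l^2\simeq Jh^{p+1},\qquad&&\sum_l\omega_l^p(1-\beta_l)^2v_l^2\simeq Jh^{1-p}.
\end{aligned}
\end{equation}

\medskip\noindent{\bf The Gaussian problem.}

\begin{lemma}\label{L1}
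We have $pJ<j_m\leq\pi^{2/p}pJ$, that is, $1<\kappa_m\leq\pi^{2q}$. Moreover, let $\eps>0$.

(a) There are a grid and a function $g\in C_c^\infty(\R^k)$ such that
$$\Ex\big[2\langle\nu,\grad g(\mu+\xi)\rangle-g(\mu+\xi)^2\big]\geq j_m-\eps\qquad\text{for all }\mu\in E_{\bf u}.$$

(b) For every grid there is a symmetric, finitely supported law $\varpi$ on $E_{\bf u}$ with $I_{\bf u}(\varpi)\leq j_m+\eps$.
\end{lemma}

\begin{proof}
For $h>0$ let $c_i=(\pi\nu_i)^{-1}\int_{u_{i-1}}^{u_i}\beta(hu)u^{-2}\d u$. By the Cauchy--Schwarz inequality and \eqref{beta},
$$|c|^2\leq(p-1)Jh,\qquad\sum_iu_{i-1}^p(\nu_i-c_i)^2\leq Jh^{1-p}=:B^2 .$$
Let $\zeta$ have the density $f(t)=\cos^2(\pi t/2)$ on $[-1,1]$, whose Fisher information is $\pi^2$, and take $\mu=\zeta(\nu-c)/B\in E_{\bf u}$. Integration by parts in $\zeta$ shows that $\langle\nu-c,\xi\rangle+B(f'/f)(\zeta)$ has zero mean given $\mu+\xi$. Therefore $I_{\bf u}\leq|c|^2+\pi^2B^2$. The choice $h=\pi^{2/p}$ gives the upper bound on $j_m$.

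Now take $h=1$ and grids with $u_0\to0$, $u_k\to\infty$ and $\max u_i/u_{i-1}\to1$. Then
$$\langle c,\nu\rangle\to pJ,\qquad|c|^2\to(p-1)J,\qquad\sum_ic_i^2u_{i-1}^{-p}\to J .$$
Write $\langle c,\mu+\xi\rangle/|c|=\mu_0+\xi_0$, where $\xi_0$ is standard normal and $\mu_0^2\leq1/(p-1)+o(1)$. Conditioning on this variable alone gives
$$I_{\bf u}(\varpi)\geq\frac{\langle c,\nu\rangle^2}{|c|^2}\,I(\mu_0+\xi_0),$$
where $I$ denotes the usual Fisher information. Suppose that $j_m\leq pJ$. By weak compactness and lower semicontinuity of $I$, there is a variable $\mu_0$ with $\mu_0^2\leq1/(p-1)$ and $I(\mu_0+\xi_0)\leq(p-1)/p$. Since $\Var(\mu_0+\xi_0)\leq p/(p-1)$, equality holds in the Cram\'er--Rao inequality. Thus $\mu_0+\xi_0$ is normal with variance $p/(p-1)$. Then $\mu_0$ is normal with positive variance, which contradicts its boundedness.

Gaussian integration by parts gives
$$I_{\bf u}(\varpi)=\sup_{g\in C_c^\infty}\Ex\big[2\langle\nu,\grad g(\mu+\xi)\rangle-g(\mu+\xi)^2\big].$$
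The expectation is concave in $g$, and it is affine and continuous on the compact convex set of laws $\varpi$. By the minimax theorem \cite{Fan}, $\sup_g$ and $\min_\varpi$ can be interchanged, which proves (a). The same formula shows that $I_{\bf u}$ is convex. It is also invariant under reflection and, by dominated convergence, weakly continuous. This proves (b).
\end{proof}

\medskip\noindent{\bf The lower bounds.}
Fix a smooth non-increasing function $\chi_0$, equal to $1$ on $(-\infty,0]$, positive on $(0,1)$ and zero on $[1,\infty)$. Let $\zeta$, $\zeta_0$ and $\zeta_l$ be independent, with density proportional to $e^{-t^2/2}\chi_0(|t|-L+1)^2$. These variables are symmetric and bounded by $L$, with variance at most $1$ and Fisher information $1+o(1/n)$.

Let $R_1\in[R/2,R]$, and define $b_l^\circ$ with $\Omega=\alpha(R_1,S)^{-1/m}\asymp N$. Consider the random intensity
\begin{equation}\label{prior}
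\lambda=S+n^{-1/4}\zeta_0+\sum_ls_l\zeta_l\phi_l+\vartheta,\qquad
s_l^2=\sigma^2\Big(\frac1{\tilde b_l}-1\Big),\quad\tilde b_l=\min\{1,b_l^\circ+n^{-1/2}|l|\}.
\end{equation}
Here $\vartheta=\sum_l\vartheta_l\phi_l$ is a random function, independent of $\zeta_0$ and the $\zeta_l$, such that
\begin{equation}\label{theta}
\Ex\vartheta=0,\qquad\|\vartheta\|_\infty\leq n^{-1/4},\qquad\En(\vartheta)\leq1 .
\end{equation}
We have $s_l^2\leq Sn^{-1/2}/|l|$, and $s_l=0$ for $\omega_l\geq\Omega$. Hence $\|\lambda-S\|_\infty=\tO(n^{-1/4}N^{1/2})\to0$, so $\lambda>0$. Moreover,
\begin{equation}\label{inv}
\Ex\frac{S^2}{\lambda(x)}-S=\Ex\frac{(\lambda(x)-S)^2}{\lambda(x)}=\tO(n^{-1/2}).
\end{equation}
Until the end of the proof of the Proposition, $\Ex$ refers to the joint law of $\lambda$ and the observations $X$. Put
$$G(f)=\Ex\big(\Ex[W(f)\mid X]\big)^2 .$$
Then $\sqrt G$ is a seminorm and $G(f)\leq\sigma^2\|f\|^2$.

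Suppose that $\lambda=\lambda_1+\zeta'w$, where $w$ is a fixed bounded function and $\zeta'$ is independent of $\lambda_1$. Let $\zeta'$ have a compactly supported $C^1$ density $f_0$ with Fisher information $I$. The derivative of the log-likelihood in $\zeta'$ is $nW(w/\lambda)$, so integration by parts gives $\Ex[nW(w/\lambda)+(f_0'/f_0)(\zeta')\mid X]=0$. For any real $c$ we may therefore replace $W(f)$ in the definition of $G$ by
$$W(f-cSw/\lambda)-c\sigma^2(f_0'/f_0)(\zeta').$$
The two terms are uncorrelated. Jensen's inequality and \eqref{inv} give
\begin{equation}\label{vt}
G(f)\leq\sigma^2\|f-cw\|^2+c^2\sigma^4I+\|cw\|^2\,\tO(n^{-3/2}).
\end{equation}

\begin{lemma}\label{L2}
Under the prior \eqref{prior}, the event $\En(\lambda)>R_1+\En(\vartheta)+\eta$ has probability $O(n^{-10})$. If $G(v)=O(\gamma\delta)$, then, uniformly over all estimators,
$$\Ex\,\Delta_n(\bar\Lambda_n,\Lambda)\geq-\gamma\Pi(R_1,S)-G(v)-o(\gamma\delta).$$
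For estimators with $\int\bar\Lambda_n=\int\hat\Lambda_n$, both the term $G(v)$ and the condition on it can be omitted.
\end{lemma}

\begin{proof}
Given $\vartheta$, the terms of
$$\En(\lambda)-\En(\vartheta)=\sum_l\omega_l^p(s_l^2\zeta_l^2+2s_l\zeta_l\vartheta_l)$$
are independent. By \eqref{sum1}, the sum has mean at most $R_1+O(1/N)$. Since $\omega_l^ps_l^2\leq\sigma^2\Omega^p=O(1/N)$, the squared ranges of the terms add up to $\tO(1/N)$. Hoeffding's inequality proves the first claim.

The posterior mean minimizes the Bayes risk. By Parseval's equality in the basis $\{1,\omega_l\Phi_l\}$,
\begin{equation}\label{bayes}
\Ex\,\Delta_n(\bar\Lambda_n,\Lambda)\geq-\Ex\big\|\Ex[\hat\Lambda_n-\Lambda\mid X]\big\|^2
=-G\big(v+\tfrac12\big)-\sum_l\omega_l^{-2}G\big(\phi_l-\phi_l(0)\big).
\end{equation}
The first term on the right is absent if $\int\bar\Lambda_n=\int\hat\Lambda_n$. Apply \eqref{vt} to $\zeta_0$ with $cw=1$, and to $\zeta_l$ with $cw=(1-\tilde b_l)\phi_l$. We get
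$$G(1)=\tO(n^{-3/2}),\qquad G(\phi_l)\leq\sigma^2\tilde b_l+\tO(n^{-3/2});$$
the second bound is trivial when $s_l=0$. By \eqref{sum1} and \eqref{id},
$$\sum_l\omega_l^{-2}G(\phi_l)\leq\gamma\Pi(R_1,S)+o(\gamma\delta).$$
Finally, $\tilde b_l^{1/2}\leq\min\{1,\omega_l/\Omega\}+n^{-1/4}|l|^{1/2}$, so that
$$\sum_l\omega_l^{-2}\sqrt{G(\phi_l)G(1)}=\tO(\gamma n^{-1/4}+n^{-3/2})=o(\gamma\delta).$$
It remains to use the triangle inequality for $\sqrt G$ in \eqref{bayes}.
\end{proof}

\begin{proof}[Proof of the Proposition]
Suppose that the supremum in question is at most a finite number $B$ along a subsequence. Except in the affine case, we first project the estimator onto a fixed ${\rm L}_2$-ball containing all the mean functions involved. For the last assertion we project only its component orthogonal to constants. The risk does not increase and becomes bounded, so the exceptional event of Lemma \ref{L2} contributes $O(n^{-10})$.

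Under the prior, $S'=\Lambda(1)=S+\tO(n^{-1/4})$. Each function $\vartheta$ below has $\En(\vartheta)=\tO(\delta)$ and $\|\vartheta\|_\infty=\tO(\sigma h_0^{-1/2})=\tO(n^{-5/18})$, so \eqref{theta} holds. The last assertion of the Proposition follows at once by taking $R_1=R-\eta$ and $\vartheta=0$.

\smallskip
{\it The bound \eqref{low1}.} Take $R_1=R$ and
$$\vartheta=\zeta w,\qquad w=\frac\sigma{\sqrt{Jh_0}}\sum_l\big(1-\beta(h_0\omega_l)\big)v_l\phi_l .$$
From \eqref{vt} with $c=\sqrt{Jh_0}/\sigma$, from \eqref{sum2} and from $\alpha_0^2=Jh_0^{p+1}$,
\begin{equation}\label{two}
G(v)\leq pJ\sigma^2h_0+o(\gamma\delta),\qquad\alpha_0^2\,\En(w)=J\sigma^2h_0+o(\gamma\delta).
\end{equation}
Outside the exceptional event, $\Lambda\in\F_m^{per}(R',S')$ with $R'=R+\zeta^2\En(w)+\eta$. Taylor's formula for $\Pi$ gives
$$\Ex\Delta_n\leq-\gamma\,\Ex\Pi(R',S')+B\gamma\delta+o(\gamma\delta)
\leq-\gamma\Pi(R,S)+\alpha_0^2\En(w)+B\gamma\delta+o(\gamma\delta).$$
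Comparison with Lemma \ref{L2}, using \eqref{two} and \eqref{id}, shows that $B\geq-\Gamma$.

\smallskip
{\it Affine estimators.} Keep this $\vartheta$ and take $R_1=R-\En(w)-\eta$. Lemma \ref{L2} and \eqref{two} give
$$\Ex\Delta_n\geq-\gamma\Pi(R,S)-\gamma\delta\,\Gamma-o(\gamma\delta).$$
Now $\Delta_n$ is a polynomial of degree at most two in $\zeta,\zeta_0,\zeta_l$. Its mean is unchanged if these variables are replaced by independent symmetric two-point variables with the same variance. The first claim of Lemma \ref{L2} remains true, with the same proof, and now gives $\En(\lambda)\leq R$ outside an event of probability $O(n^{-10})$. The MISE $F$ is a non-negative polynomial of degree at most two in independent signs, so $(\Ex F^2)^{1/2}\leq e^2\,\Ex F$ by \cite[Theorem 9.22]{OD}. Thus the exceptional event carries only a fraction $O(n^{-5})$ of $\Ex F$, and $B\geq-\Gamma$.

\smallskip
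{\it The bound \eqref{low2}.} Given a grid and a small $h$, introduce the cells ${\mathcal C}_i=\{l\geq1:u_{i-1}<h\omega_l\leq u_i\}$ and the orthonormal functions
\begin{equation}\label{cells}
\psi_i=\frac1{V_i}\sum_{l\in{\mathcal C}_i}v_l\phi_l,\qquad V_i^2=\sum_{l\in{\mathcal C}_i}v_l^2=h(\nu_i^2+o(1)).
\end{equation}
Note that $\|\psi_i\|_\infty=O(h^{-1/2})$. Fix a small $\eps>0$ and a grid with $u_0=\eps^2$, $u_k=1/\eps$ and $u_i/u_{i-1}\leq1+\eps$. Let $h$ be the minimizer in \eqref{min} for $j=j_m$. Split
$$v=v^-+\sum_iV_i\psi_i+v^+,$$
where $v^-$ and $v^+$ contain the frequencies with $h\omega_l\leq u_0$ and $h\omega_l>u_k$ respectively. Take
$$\vartheta=\sigma\sum_i\mu_i\psi_i+\frac\sigma{\sqrt{\eps h}}\,\zeta'v^- ,$$
where $\mu$ has the law of Lemma \ref{L1}(b) and $\zeta'$ is independent with density $\cos^2(\pi t/2)$ on $[-1,1]$. With $C$ not depending on $\eps$,
$$\En(\vartheta)\leq\sigma^2h^{-p}\big[(1+\eps)^p+Cu_0^{p-1}/\eps\big]\leq(1+C\eps)\sigma^2h^{-p}.$$
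Put $R_1=R-(1+C\eps)\sigma^2h^{-p}-\eta$. Then $\En(\lambda)\leq R$ outside the exceptional event. By \eqref{vt}, $G(v^-)\leq\pi^2\eps\sigma^2h+o(\gamma\delta)$. Also $G(v^+)\leq\sigma^2\|v^+\|^2\leq C\eps\sigma^2h$.

For the middle part, condition in addition on $\lambda_1=\lambda-\sigma\sum\mu_i\psi_i$. This can only increase $G$. Let $Y_i=\sigma^{-1}\int\psi_i(\d\hat\Lambda_n-\lambda_1\d x)$, so that $W(\psi_i)=\sigma(Y_i-\mu_i)$. We have $\|\lambda_1-S\|_\infty\to0$ and $\sigma\|\psi_i\|_\infty\to0$. By the central limit theorem, $Y-\mu$ tends to $\xi$ in law, together with its second moments. A second order expansion of the logarithm shows that the log-likelihood ratio of a value $\mu'$ against $0$ is
$$n\int\log\Big(1+\frac{\sigma\sum\mu_i'\psi_i}{\lambda_1}\Big)\d\hat\Lambda_n-n\sigma\int\sum_i\mu_i'\psi_i\,\d x
=\langle\mu',Y\rangle-\frac{|\mu'|^2}2+o_P(1).$$
Both statements hold uniformly in $\lambda_1$ and under each of the finitely many values of $\mu$. So the posterior mean of $\mu$, which is bounded, differs by $o_P(1)$ from the Gaussian posterior mean evaluated at $Y$. Therefore
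$$G\Big(\sum_iV_i\psi_i\Big)\leq\sigma^2h\big(I_{\bf u}(\varpi)+o(1)\big),\qquad G(v)\leq\sigma^2h\big(j_m+C\sqrt\eps+o(1)\big).$$
Lemma \ref{L2} now gives
$$\Ex\Delta_n\geq-\gamma\Pi(R,S)-\sigma^2(\alpha_0^2h^{-p}+j_mh)-(C\sqrt\eps+o(1))\gamma\delta .$$
By \eqref{min}, $B\geq-\kappa_m\Gamma-C\sqrt\eps$. Let $\eps\to0$.
\end{proof}

\medskip\noindent{\bf The upper bounds.}
From now on $\Lambda\in\F_m^{per}(R,S)$ is non-random, $\Ex=\Ex_\Lambda$ and $\theta_l=\Ex\hat\theta_l$. Note that $\|\lambda\|_\infty+\|\lambda'\|\leq C$. By \eqref{mecke},
$$\Delta_n(\hat\Lambda_n+D,\Lambda)=\Ex\,U(D),\qquad U(D)=\|D\|^2+2\int_0^1\langle\nabla_xD,{\bf 1}_{[x,1]}\rangle\lambda(x)\d x .$$
Since $D_z^1$ is orthogonal to constants, $U(D_z)=U_z^0+U_z^1$ with $U_z^i=U(D_z^i)$.

We shall use the following fact. If $F$ is absolutely continuous and $F(1)=0$, then its Fourier coefficients satisfy
\begin{equation}\label{jump}
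F_l=F(0)v_l+\tilde F_l,\qquad\sum_l\omega_l^2\tilde F_l^2\leq\|F'\|^2 .
\end{equation}
Indeed, $F(x)-F(0)(1-x)$ vanishes at both endpoints and has derivative $F'-\int F'$.

Let $\bar y=\Ex y$ and define
$$\rho_0=|\bar y|_*^2,\quad z_0=(\rho_0,S),\quad d=R-\max\{\rho_0,1/L\},\quad
r=\sum_{|l|>M}\omega_l^p\theta_l^2,\quad r'=\sum_{|l|\leq L}\omega_l^p\bar y_l^2 .$$
Then $\rho_0+r\leq R$. Hence $r\leq d$ if $\rho_0\geq1/L$, and $r\leq2d$ in all cases.

\begin{lemma}\label{L3}
We have $\|\lambda-S\|_\infty\leq C\sqrt{r'}+o(1)$ and
\begin{align}
U_z^1&=\sum_l\omega_l^{-2}b_l^2y_l^2-2\sigma^2\sum_l\omega_l^{-2}b_l+\tO(\gamma N^{-1/2}),\label{U1}\\
\Ex U_{z_0}^1&\leq-\gamma\Pi(R,S)-\alpha_0^2(d+r')+2L^{-4}\gamma d+o(\gamma\delta).\label{EU1}
\end{align}
\end{lemma}

\begin{proof}
We have $\theta=\bar y+\bar te$, where $\bar t^2|e|_*^2\leq R$ and $|e|_*^2\asymp M^{p-1}$. The Cauchy--Schwarz inequality gives
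$$\sum_l|\theta_l|\leq C\big(\sqrt{r'}+L^{-1/2}+M^{-1/2}\log M\big),$$
which proves the first claim.

Write $y_l=\int(\phi_l-e_l\chi)\d\hat\Lambda_n$ with $\chi=|e|_*^{-2}\sum_l\omega_l^pe_l\phi_l$. Then
\begin{equation}\label{chi}
|e|_*^2\|\chi\|^2\leq\omega_M^p,\qquad\|\chi\|^2\leq CM,\qquad\|\chi\|_\infty\leq CM .
\end{equation}
Let $\alpha=\alpha(z)$ and $\Omega=\alpha^{-1/m}$. Since $\int_x^1\Phi_l=\omega_l^{-2}(\phi_l(x)-\phi_l(0))$, the second term of $U_z^1$ is
$$-\frac2n\sum_l\frac{b_l}{\omega_l^2}\int_0^1(\phi_l-e_l\chi)\big(\phi_l-\phi_l(0)\big)\lambda\,\d x .$$
As $\phi_l^2+\phi_{-l}^2=2$, the products $\phi_l^2$ give the second sum in \eqref{U1}. Since $e_l\phi_l(0)=0$, the other products contribute at most
$$\frac Cn\Big[\alpha\sum_l\omega_l^{m-2}|\theta_l|+\|\chi\|\Big(\sum_lb_l^2\omega_l^{-6}\Big)^{1/2}\Big]
\leq\frac Cn\Big[\alpha+\frac{\sqrt M}{\Omega^2}\Big]=\tO(\gamma N^{-1/2}).$$
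This proves \eqref{U1}. Next, $\sum\omega_l^{-2}b_l^2\Var\hat\theta_l=\sigma^2\sum\omega_l^{-2}b_l^2=\tO(\gamma)$, while by \eqref{chi}
$$\sum_l\omega_l^{-2}b_l^2\Var(y_l-\hat\theta_l)\leq C\alpha^2|e|_*^2\|\chi\|^2/n=\tO(\gamma/N).$$
Consequently,
$$\Ex U_z^1=\sum_l\omega_l^{-2}b_l^2\bar y_l^2-\sigma^2\sum_l\omega_l^{-2}(2b_l-b_l^2)+\tO(\gamma N^{-1/2}).$$
At $z=z_0$ we have $\alpha=\alpha(R-d,S)\geq\alpha_0$. The first sum is at most $\alpha^2(R-d-r')+\omega_M^{-2m}r$, and $\omega_M^{-2m}\leq L^{-4}\gamma$. By \eqref{sum1}, the second sum is $2ma/\Omega+O(L/\Omega^2)$. Using \eqref{id} at the point $(R-d,S)$, we obtain
$$\Ex U_{z_0}^1\leq-\gamma\Pi(R-d,S)-\alpha_0^2r'+2L^{-4}\gamma d+o(\gamma\delta).$$
Convexity of $\Pi$ in $R$ gives \eqref{EU1}.
\end{proof}

The next lemma shows that estimating $z_0$ costs nothing at the third order. This is where the removal of the direction $e$ from $\hat\theta$ is used.

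\begin{lemma}\label{L4}
In \eqref{est}, let $D_z^0$ be any real valued statistics such that, for all $z$, $x$ and all observations,
\begin{equation}\label{A}
|D_z^0|\leq T,\qquad\nabla_xD_z^0=\tO(1/n),\qquad\Big|\int_0^1\nabla_xD_z^0\,(1-x)\lambda(x)\d x\Big|\leq T^2 .
\end{equation}
Then
$$\Delta_n(\Lambda_n^*,\Lambda)\leq\Ex U_{z_0}^1+\sup_{|z-z_0|\leq\eta}\Ex U_z^0+o(\gamma\delta).$$
\end{lemma}

\begin{proof}
We begin with moment bounds. Since $\langle y,e\rangle_*=0$ and $\sum_{|l|\leq M}\omega_l^p\phi_l(x)^2=\sum_{|l|\leq M}\omega_l^p=\tO(n)$,
$$\nabla_x\hat R=Q(x)-\frac{|e|_*^2\chi(x)^2}{n^2},\qquad Q(x)=\frac2n\sum_{|l|\leq M}\omega_l^py_l\phi_l(x),\qquad
\Ex\hat R=\rho_0-\frac{|e|_*^2}n\int\chi^2\lambda .$$
By \eqref{chi},
$$\nabla_x\hat z=(Q(x),0)+\tO(1/n),\qquad\|Q\|^2=|y|_*^2\,\tO(\gamma),\qquad\Ex\hat R=\rho_0+\tO(1/N).$$
In particular $\Ex|y|_*^2=\tO(1)$, and the Poincar\'e inequality gives
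$$\Ex|\hat z-z_0|^2=\tO(1/N),\qquad\Ex|y|_*^4=\tO(1).$$
Let $\bar b_l=\max_zb_l$ and $V=\sum\omega_l^{-2}\bar b_l^2y_l^2$. Then
$$V\leq|y|_*^2\,\tO(\gamma)+\sum_{|l|>M}\omega_l^{-2}\hat\theta_l^2 .$$
Since $\Ex\hat\theta_l^4\leq C(\theta_l^4+n^{-2})$, Minkowski's inequality gives $\Ex V^2=\tO(\gamma^2)$. Thus $\bar D=\sup_z\|D_z\|$ satisfies $\Ex\bar D^2\leq\Ex V+T^2=\tO(\gamma)$. Also $\|\nabla_xD_z\|=\tO(1/n)$, by \eqref{A}, \eqref{chi} and $\sum b_l^2\omega_l^{-4}\leq C\Omega^{-3}$.

Jensen's inequality and the product rule for $\nabla_x$ give
\begin{align*}
\Delta_n(\Lambda_n^*,\Lambda)&\leq\Ex\int K(z-\hat z)(U_z^0+U_z^1)\d z+2\,\Ex\,\Xi,\\
\Xi&=\iint\nabla_x[K(z-\hat z)]\,\langle D_z+\nabla_xD_z,{\bf 1}_{[x,1]}\rangle\lambda(x)\,\d z\,\d x .
\end{align*}
We have $|b_l(z)-b_l(z_0)|\leq CL\bar b_l|z-z_0|$. So \eqref{U1} implies
$$\Ex\int K(z-\hat z)|U_z^1-U_{z_0}^1|\d z\leq\tO(1)\,\Ex\big[(\eta+|\hat z-z_0|)(V+\gamma)\big]+\tO(\gamma N^{-1/2})=\tO(\gamma\eta).$$
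By \eqref{A}, $|U_z^0|\leq3T^2$. Replacing $K(z-\hat z)$ by $K(z-z_0)$ in the integral of $U_z^0$ therefore costs at most
$$CT^2\eta^{-1}\Ex|\hat z-z_0|=\tO(\gamma\delta N^{-1/10}).$$

It remains to bound $\Xi$. By Taylor's formula, $\nabla_x[K(z-\hat z)]$ equals $-\partial_1K(z-\hat z)Q(x)$ plus a function of $z$ whose ${\rm L}_1$-norm is at most $\tO(\eta^{-1}/n)+C\eta^{-2}|\nabla_x\hat z|^2$. Its own ${\rm L}_1$-norm is at most $C\eta^{-1}|\nabla_x\hat z|$. Hence the Taylor remainder and the term with $\nabla_xD_z$ contribute
$$\tO\big(\eta^{-1}\gamma^{1/2}/n+\eta^{-2}\gamma^{3/2}\big)=\tO(\gamma N^{-3/5})$$
to $\Ex|\Xi|$. For the main term, apply \eqref{jump} to $F(x)=\langle D_z,{\bf 1}_{[x,1]}\rangle\lambda(x)$, for which $\|F'\|\leq C\bar D$. The part $F(0)v_l$ drops out because $\langle y,e\rangle_*=0$. Therefore
$$\Big|\int_0^1QF\,\d x\Big|=\frac2n\Big|\sum_{|l|\leq M}\omega_l^py_l\tilde F_l\Big|\leq\frac Cn\,\omega_M^{m-2}\,|y|_*\bar D .$$
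The right-hand side has mean $\tO(\gamma/N)$, and $\int|\partial_1K|\leq C/\eta$. Altogether, $\Ex|\Xi|=\tO(\gamma N^{-3/5})=o(\gamma\delta)$.
\end{proof}

Assume \eqref{A}. If $d+r'>L^3\delta$, then Lemmas \ref{L3} and \ref{L4}, together with $|U_z^0|\leq3L^2\gamma\delta$, give $\Delta_n\leq-\gamma\Pi-cL^3\gamma\delta$ for some $c>0$. This is more than either theorem requires. We may thus restrict attention to the {\it critical case} $d+r'\leq L^3\delta$. There $\rho_0=R-d$, $r\leq d$, $\|\lambda-S\|_\infty=o(1)$, and
\begin{equation}\label{crit}
\Delta_n(\Lambda_n^*,\Lambda)\leq-\gamma\Pi(R,S)-\alpha_0^2d+\sup_{|z-z_0|\leq\eta}\Ex U_z^0+o(\gamma\delta).
\end{equation}

\begin{proof}[Proof of Theorem \ref{T1}]
Let $h=h(z)$, so that $h\leq CL\delta/N$, $hM\to0$ and $hn\to\infty$. In \eqref{level}, $Z=\int\psi\,\d\hat\Lambda_n$ with
$$\psi=\sum_{M<l\leq n}\beta_lv_l\phi_l,\qquad\|\psi\|_\infty\leq CL,\qquad\|\psi\|^2=(p-1)Jh(1+o(1)).$$
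Apply \eqref{jump} to $(1-x)\lambda(x)$. Using \eqref{sum2} and $\sum\beta_l^2\omega_l^{-4}=O(h^3)$, we get
$$A:=\frac1n\int_0^1\psi(x)(1-x)\lambda(x)\d x=\frac hn\big(pJ\lambda(0)+o(1)\big).$$
With $t=\tanh(Z/T)$, Taylor's formula gives
$$\int_0^1\nabla_xD_z^0\,(1-x)\lambda(x)\d x=-(1-t^2)A+O\Big(\frac{\|\psi\|^2}{Tn^2}\Big)=-(1-t^2)A+o(\gamma\delta).$$
Hence \eqref{A} holds.

Consider the critical case and $|z-z_0|\leq\eta$. Then $\alpha(z)=\alpha_0(1+O(L^3\delta))$ and $A=pJ\sigma^2h_0+o(\gamma\delta)$. The power series of the inverse of $\tanh$ shows that $Z^2\geq T^2(t^2+\frac23t^4)$. Therefore
$$U_z^0=T^2t^2+2At^2-2A+o(\gamma\delta)\leq Z^2-2A+\frac{3A^2}{2T^2}+o(\gamma\delta)=Z^2-2A+o(\gamma\delta).$$
Further, $\Var Z=(p-1)J\sigma^2h_0+o(\gamma\delta)$. By the Cauchy--Schwarz inequality and \eqref{sum2},
$$(\Ex Z)^2\leq rJh^{p+1}(1+O(h))=r\alpha(z)^2(1+O(h))\leq\alpha_0^2d+o(\gamma\delta).$$
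Thus
$$\Ex U_z^0\leq\alpha_0^2d-(p+1)J\sigma^2h_0+o(\gamma\delta).$$
Substitute this into \eqref{crit} and use \eqref{id}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
The bounds on $\kappa_m$ are in Lemma \ref{L1}. Fix $\eps\in(0,j_m/2)$, and take the grid and the function $g$ from Lemma \ref{L1}(a). For $z=(\rho,s)\in[1/L,L]^2$ put
$$\bar r=(R-\rho)_++\eps\delta,\qquad\sigma_s^2=s/n,\qquad h=(\sigma_s^2/\bar r)^{1/p}\leq C_\eps L^{1/2}\delta/N .$$
With the functions \eqref{cells} built on this $h$, replace \eqref{level} by
$$D_z^0=-\sigma_s\sqrt h\,g(Y),\qquad Y_i=\sigma_s^{-1}\int\psi_i\,\d\hat\Lambda_n .$$
Then $\nabla_xD_z^0=O(1/n)$. By \eqref{jump}, $\int\psi_i(1-x)\lambda\,\d x=\lambda(0)V_i+O(h)$. Taylor's formula gives
$$\int_0^1\nabla_xD_z^0\,(1-x)\lambda(x)\d x=-\frac hn\big[\lambda(0)\langle\nu,\grad g(Y)\rangle+o(1)\big]+O\Big(\frac{\sqrt h}{\sigma_sn^2}\Big).$$
The last term is $o(\gamma\delta)$. Since also $\sigma_s^2h=O(L^{3/2}\gamma\delta)$, condition \eqref{A} holds.

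Consider the critical case and $|z-z_0|\leq\eta$. As $\eta=o(\delta)$, we have $r\leq d\leq\bar r\leq d+2\eps\delta$. Also $h=O(\delta/N)$ and $nh\to\infty$. All the cells lie above $M$, so $\mu=\Ex Y$ satisfies
$$\sum_iu_{i-1}^p\mu_i^2\leq h^pr/\sigma_s^2\leq1,$$
that is, $\mu\in E_{\bf u}$. The covariance matrix of $Y$ tends to the identity, and one point changes $Y$ by $O((nh)^{-1/2})$. Hence $Y-\mu$ tends to $\xi$ in law, uniformly. By the choice of $g$,
$$\Ex U_z^0\leq-(j_m-\eps)\sigma^2h+o(\gamma\delta).$$
Moreover, $d\geq\sigma^2h^{-p}-2\eps\delta-o(\delta)$. From \eqref{crit} and \eqref{min},
\begin{align*}
\Delta_n&\leq-\gamma\Pi-\sigma^2\big(\alpha_0^2h^{-p}+(j_m-\eps)h\big)+2\eps\alpha_0^2\delta+o(\gamma\delta)\\
&\leq-\gamma\Pi-\big(\kappa_m\Gamma-C\eps-o(1)\big)\gamma\delta,
\end{align*}
where $C$ does not depend on $\eps$. This holds uniformly for $S$ in any compact set. Letting $\eps=\eps_n$ tend to zero slowly enough, by a diagonal argument over the sets $[1/i,i]$, we obtain the estimators $\Lambda_n^R$.
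\end{proof}

\end{document}
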